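# The ELBO of Variational Autoencoders as a Sum of Entropies: A Proof by One Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damm et al. (2023) showed that the evidence lower bound (ELBO) of a Gaussian variational autoencoder equals a sum of three entropies at its stationary points. Their proof passes through an auxiliary model and, for latent-dependent decoder variances, through a general theorem on exponential families. We give a direct proof with one scalar derivative. Multiply the latent code by $t$, let the decoder undo this factor, and divide the decoder's standard deviations by $t$. At $t=1$ the derivative of the ELBO is twice the difference between the ELBO and the entropy sum, so this difference vanishes at stationary points. The same calculation proves all three theorems of Damm et al. We make explicit a condition on the encoder that their proof uses tacitly, and we show that the result is false without it.

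## 1 INTRODUCTION

A variational autoencoder (VAE; Kingma and Welling, 2014; Rezende et al., 2014) models data $x\in\mathbb R^D$ through a code $z\in\mathbb R^H$. It consists of a prior $p(z)$, a decoder $p_\Theta(x|z)$ and an encoder $q_\Phi(z|x)$. We write $\mathbb E$ for the expectation over $x$ drawn from the data and $z\sim q_\Phi(z|x)$. The data distribution is arbitrary, so finite data sets and the population limit are both included. With $\mathcal H$ denoting differential entropy, the training objective is the ELBO

$$
\mathcal F(\Phi,\Theta)=\mathbb E\,\mathcal H[q_\Phi(z|x)]+\mathbb E\big[\log p(z)+\log p_\Theta(x|z)\big]. \tag{1}
$$

We keep the model names of Damm et al. (2023).

**Definition 1 (VAE–1 and VAE–3).** Both models have the form

$$
p(z)=\mathcal N(z;0,I),\qquad q_\Phi(z|x)=\mathcal N\big(z;\nu(x),\mathcal T(x)\big),\qquad p_\Theta(x|z)=\mathcal N\big(x;\mu(z),\Sigma(z)\big),
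$$

where $\nu$, $\mathcal T=\mathrm{diag}(\tau_1^2,\dots,\tau_H^2)$ and $\mu$ are computed by neural networks. In VAE–1, $\Sigma=\sigma^2I$ with a trainable $\sigma^2>0$. In VAE–3, $\Sigma(z)=\mathrm{diag}(\sigma_1^2(z),\dots,\sigma_D^2(z))$ is computed by a further network with positive outputs.

The main result of Damm et al. (their Theorems 2 and 3) is that, at every stationary point, $\mathcal F$ equals the entropy sum

$$
S=\mathbb E\,\mathcal H[q_\Phi(z|x)]-\mathcal H[p(z)]-\mathbb E\,\mathcal H[p_\Theta(x|z)]. \tag{2}
$$

Our proof can be stated in one line. Through every VAE runs a curve of rescaled VAEs whose ELBOs $\mathcal F_t$ satisfy

$$
\frac{\mathrm d\mathcal F_t}{\mathrm dt}\Big|_{t=1}=2\,(\mathcal F-S). \tag{3}
$$

At a stationary point the left-hand side is zero. To derive (3) we need only the density and the entropy of a Gaussian.

Throughout, a *stationary point* is a point at which $\mathcal F$ is differentiable with zero gradient, so saddle points are included. The expectations in (1) and (2) are taken to be finite at the point considered, as the statement presupposes.

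## 2 RELATED WORK

**Proofs of the entropy form.** Damm et al. (2023) start from an auxiliary model with a trainable prior, VAE–2. They solve its $H+1$ stationarity equations for the variances and substitute the solutions into the ELBO. They then convert VAE–1 into VAE–2 by normalizing weight columns, and convert the answer back. For VAE–3 they also pass to natural parameters, verify a Jacobian criterion using each output weight of the variance network, and apply a general theorem (Lücke and Warnken, 2022).

Warnken et al. (2025) use a form of this criterion that is quicker to verify: the natural parameters must equal a directional derivative of themselves. Their proofs still call on the general theorem, and a fixed Gaussian prior must still be reparameterized first. Velychko et al. (2024) treat sparse coding, again through a reparameterized prior and a separate calculation for each term of the ELBO.

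**Scaling arguments.** Our curve is composed of two known moves. The first rescales the code and compensates in the decoder. It underlies parameter expansion (Liu et al., 1998; Qi and Jaakkola, 2006; recently Bertolini and Clevert, 2026). For VAEs it gives the "variance law" $\mathbb E z_h^2=1$ (see Asperti, 2020). Kalinin (2026, Sec. 2.3) derives this law at stationary points, uses it to simplify the KL term, and notes that the encoder must admit the transformation. The second move rescales the decoder variances, and it is the direction behind the Jacobian criterion above. Differentiating a variational objective along a dilation goes back at least to Fock's (1930) proof of the virial theorem.

These ingredients could be assembled into a two-part proof, which derives a moment condition for the prior and another for the decoder and substitutes each into its term of the ELBO. Our observation is that making both moves at the same rate gives (3). The derivative is then itself the quantity to be shown zero, and neither moment condition has to be established. We are not aware of an earlier statement of this identity.

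## 3 THE ELBO AT STATIONARY POINTS

The decoder is that of Damm et al. (their Assumption 1 and Definition 3). We record only the properties we use.

**Assumption 1 (decoder).** The mean network begins with an affine layer. The variance network of VAE–3 begins with one affine layer and ends with another:

$$
\mu(z)=f(W^0z+b^0),\qquad \big(\sigma_d^2(z)\big)_{d=1}^D=M^{L}\varphi(M^0z+c^0)+c^{L}.
$$

Here $W^0,M^0,M^L,c^L$ are trainable, and the measurable maps $f,\varphi$ stand for the remaining layers, which have their own parameters.

**Assumption 2 (encoder).** The scale of the code is trainable. That is, through the given $\Phi$ there is a differentiable curve $\Phi_t$, defined for $t$ near $1$ with $\Phi_1=\Phi$, along which the encoder outputs on the data are $t\nu(x)$ and $t^2\mathcal T(x)$.

The standard encoder, with affine output layers for $\nu$ and $\log\tau^2$, satisfies Assumption 2 whatever its hidden layers are. Multiply the output weights and biases for $\nu$ by $t$, and add $2\log t$ to the output biases for $\log\tau^2$. If the latter layer outputs $\tau$ or $\tau^2$ instead, multiply it by $t$ or $t^2$.

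Damm et al. do not state Assumption 2. Section 4 identifies the step of their proof that relies on it and shows that it cannot be dropped.

### 3.1 A Rescaled VAE

**Definition 2 (rescaled VAE).** For $t>0$, the rescaled VAE has the same prior and the functions

$$
\nu_t=t\nu,\qquad \mathcal T_t=t^2\mathcal T,\qquad \mu_t(z)=\mu(z/t),\qquad \Sigma_t(z)=\Sigma(z/t)/t^2.
$$

We denote its ELBO by $\mathcal F_t$.

For $t$ near $1$ these VAEs form a differentiable curve in the original parameter space. Take $\Phi_t$ for the encoder, and in the decoder replace

$$
\begin{aligned}
(W^0,\ \sigma^2)&\quad\text{by}\quad(W^0/t,\ \sigma^2/t^2)&&\text{for VAE–1},\\
(W^0,\ M^0,\ M^L,\ c^L)&\quad\text{by}\quad(W^0/t,\ M^0/t,\ M^L/t^2,\ c^L/t^2)&&\text{for VAE–3}.
\end{aligned}\tag{4}
$$

All other parameters stay fixed, and all variances stay positive.

### 3.2 Equality to the Entropy Sum

**Theorem 1** (Damm et al., Theorems 2 and 3). *Let a VAE–1 or VAE–3 satisfy Assumptions 1 and 2. Then at every stationary point*

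$$
\mathcal F=S=\frac12\sum_{h=1}^H\mathbb E\log\tau_h^2(x)-\frac12\sum_{d=1}^D\mathbb E\log\big(2\pi e\,\sigma_d^2(z)\big), \tag{5}
$$

*where $\sigma_d^2(z)=\sigma^2$ for VAE–1.*

*Proof.* A Gaussian density $g$ on $\mathbb R^k$ with mean $m$ and covariance $C$ has entropy $\mathcal H[g]=\frac12\log\det(2\pi eC)$. This gives the second equality in (5), and also

$$
\log g(y)=-\mathcal H[g]+\tfrac12\big(k-\|C^{-1/2}(y-m)\|^2\big).
$$

Insert this into (1) for the prior and the decoder. With $K=H+D$,

$$
\mathcal F=S+\tfrac12(K-Q),\qquad Q=\mathbb E\Big[\|z\|^2+\big\|\Sigma(z)^{-1/2}\big(x-\mu(z)\big)\big\|^2\Big]. \tag{6}
$$

The code of the rescaled VAE is distributed as $tz$, and on this input its decoder returns $\mu(z)$ and $\Sigma(z)/t^2$. Hence $Q$ becomes $t^2Q$, the encoder entropy gains $H\log t$, and the expected decoder entropy loses $D\log t$. So (6), applied to the rescaled VAE, reads

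$$
\mathcal F_t=S+K\log t+\tfrac12(K-t^2Q). \tag{7}
$$

The derivative at $t=1$ is $K-Q=2(\mathcal F-S)$, which is (3). At a stationary point this derivative is zero, by the chain rule along the curve of Section 3.1. ∎

The only function differentiated is (7), in which $S$, $K$ and $Q$ are constants. No derivative of a network is computed, and no derivative is exchanged with an integral. Stationarity is needed only in the parameters that the curve moves.

The proof also avoids two difficulties of column normalization. That normalization gives a zero prior variance when $W^0$ has a zero column, as can happen for a collapsed latent. For VAE–3, moreover, one diagonal change of latent coordinates normalizes both $W^0$ and $M^0$ only if their corresponding columns have equal norms. The curve (4) exists for all weights.

**Linear VAEs.** A linear VAE is a VAE–1 with $\mu(z)=Wz+\mu_0$, $\nu(x)=V(x-\mu_0)$ and trainable constants $\tau_h^2$.

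**Corollary 1** (Damm et al., Corollary 1). *At every stationary point of a linear VAE,*

$$
\mathcal F=\tfrac12\sum_h\log\tau_h^2-\tfrac D2\log(2\pi e\sigma^2).
$$

*Proof.* The rescaled VAE has parameters $(tV,\,t^2\mathcal T,\,W/t,\,\mu_0,\,\sigma^2/t^2)$, so the proof of Theorem 1 applies. ∎

### 3.3 VAEs with a Trainable Prior

We did not need the auxiliary model of Damm et al., but their theorem about it follows from the same calculation.

**Definition 3 (VAE–2).** A VAE–2 is a VAE–1 whose prior is replaced by $\mathcal N(0,A)$, with $A$ diagonal, positive definite and trainable. The columns of $W^0$ are constrained to have unit length.

**Theorem 2** (Damm et al., Theorem 1). *For a VAE–2 with any encoder, $\mathcal F=S$ wherever the derivatives of $\mathcal F$ with respect to $A$ and $\sigma^2$ vanish.*

*Proof.* Equation (6) holds with $\|A^{-1/2}z\|^2$ in place of $\|z\|^2$, and it shows that $\mathcal F$ is smooth in $(A,\sigma^2)$. Divide $A$ and $\sigma^2$ by $t^2$ and change nothing else. Then $Q$ becomes $t^2Q$ and $S$ gains $K\log t$. Thus (7) and (3) hold along this curve, and the derivative in (3) is zero by hypothesis. ∎

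## 4 SCOPE AND ACCURACY OF THE ENTROPY FORM

**Arbitrary Encoders.** The derivation of (3) uses neither assumption. For any encoder, therefore, $\mathcal F=S$ holds *if and only if* $\mathcal F_t$ is stationary at $t=1$. The assumptions serve only to make the rescaling a direction in parameter space.

Damm et al. need such directions in the proof of their Theorem 2, where they infer that a stationary point of VAE–1 yields one of VAE–2. The two codes are related by $z=A^{-1/2}\tilde z$. Varying $A_{hh}$ with the law of $\tilde z$ fixed therefore rescales $\nu_h$ and $\tau_h$, and this is a variation of VAE–1 only if its encoder can follow. Their argument uses this for each coordinate separately. Assumption 2 asks only for one common factor.

**Proposition 1.** *Without Assumption 2, Theorem 1 is false for both VAE–1 and VAE–3.*

*Proof.* Let $H=D=1$ and take the two data points $x=\pm1$. Consider the VAE–1 with

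$$
\mu(z)=wz+b,\qquad \nu(x)=vx+u,\qquad \tau^2(x)=2+\max(0,ax+c),
$$

where $w,b,v,u,a,c$ and $\sigma^2$ are all trainable. For $(a,c)$ near $(0,-1)$ we have $\tau^2=2$ on the data, so

$$
\mathcal F=-\tfrac12\log(2\pi\sigma^2)-\frac{(1-wv)^2+(wu+b)^2+2w^2}{2\sigma^2}-\tfrac12\big(v^2+u^2+1-\log2\big).
$$

The gradient vanishes at $w=b=v=u=0$, $\sigma^2=1$. There $Q=2+1$ and $K=2$, so (6) gives $\mathcal F-S=-\frac12$.

For VAE–3, keep the data and the encoder, and take

$$
\mu(z)=w_1\tanh(w_0z+b_0)+b,\qquad \sigma^2(z)=m_1\tanh(m_0z+c_0)+s.
$$

Set $s=1$ and all other decoder parameters to zero. For a parameter displacement of size $\delta$, both $\tanh$ terms are bounded by $\delta$ and by $\delta^2(1+|z|)$. To first order, the ELBO thus agrees with the one above with $w=0$ and $\sigma^2=s$. The point is again stationary, and again $\mathcal F-S=-\frac12$. ∎

**Approximate Stationarity.** Damm et al. observe numerically that the entropy sum remains accurate near stationary points. Identity (3) supplies a bound.

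**Corollary 2.** *Let a VAE–1 or VAE–3 satisfy Assumption 1 and have affine output layers for $\nu$ and $\log\tau^2$. At every $\theta=(\Phi,\Theta)$ where $\mathcal F$ is differentiable,*

$$
|\mathcal F-S|\le\sqrt{\|\theta\|^2+H}\;\|\nabla\mathcal F(\theta)\|.
$$

*In particular, $\mathcal F-S\to0$ along every bounded parameter sequence whose gradients tend to zero.*

*Proof.* By (3), $2(\mathcal F-S)=\langle\xi,\nabla\mathcal F\rangle$, where $\xi$ is the velocity of the curve at $t=1$. The entries of $\xi$ for the $H$ log-variance biases equal $2$. Every other entry satisfies $|\xi_i|\le2|\theta_i|$. Now apply the Cauchy–Schwarz inequality. ∎

## 5 DISCUSSION

The difference between the ELBO and the entropy sum is half the slope of the ELBO along one rescaling of the model. This fact proves the result for constant and for latent-dependent decoder variances, and for fixed and trainable priors. It also explains why the depth of the networks, the data distribution and the type of stationary point play no role: none of them affects the form of (7).

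What matters is that the model can carry out the rescaling. A fixed decoder variance can prevent this, and so can a restricted encoder output. In those cases (6) still gives the exact discrepancy, $\frac12(H+D-Q)$.
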